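# Planar Cooperative Extremum Seeking in Quasi-Concave Fields with a Field-Independent Error Bound Using a Rotating Three-Robot Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three robots in the plane must acquire a prescribed triangle while their leader approaches the maximizer of an unknown field, using noise-free readings. The known guarantee for this task requires a linear matrix inequality and gives an error radius that grows with the Hessian bounds of the field. We propose a static control law that rotates the triangle and moves the leader toward followers with higher readings. Let $h$ be the shorter prescribed leader-to-follower distance. For every $C^1$ field with compact convex superlevel sets and a single critical point, and for all gains and formation sizes, the triangle is acquired exponentially and the leader converges to a point less than $h$ from the maximizer. No locally Lipschitz static law that drives the leader's speed to zero guarantees a smaller radius on this class. No such law guarantees a finite radius if it keeps the orientation fixed or stops all three robots. For strongly concave fields we give an explicit rate and, when the two leader-to-follower distances are equal, determine the optimal radius within a factor of two. For smooth unimodal fields with a nondegenerate maximum and nonconvex level sets, the radius $h$ holds semi-globally, for small formations and large formation gains.

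## I. Introduction

In source seeking, mobile sensors must find the maximizer of a field that they can measure only at their own positions. A convergence guarantee usually takes the form of a disk around the source. If the radius of the disk depends on the unknown field, the robots cannot tell how close they have come.

A single vehicle can gather directional information with a dither [2]. The error can be removed entirely by combining a decaying dither with a growing demodulation gain [3]. Other single-vehicle schemes store past measurements to perform line searches [4] or circular scans [5]. All of these controllers use a clock or a memory.

A team can instead use simultaneous measurements. Least-squares gradient climbing is studied in [6], and circular and other symmetric formations, including rotating ones, in [7], [8]. Michael et al. [9] track moving sources in any dimension under the Polyak–Łojasiewicz inequality, with an error that depends on the constants of the field. Acuaviva et al. [10] treat unimodal fields with sufficiently small swarms. Their ascent guarantee holds where the gradient dominates the product of the Hessian bound and the swarm size, so their radius also depends on the field.

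Our starting point is the work of Skobeleva, Fidan, Ugrinovskii and Petersen [1]. There, three robots acquire a formation while following the gradient of the affine interpolant of their readings. Theorem 1 of [1] states that the leader-to-follower distances converge and the leader's error is ultimately bounded, provided a linear matrix inequality (LMI) is feasible. The authors suggest rotating the formation as a direction for future work.

We keep the robots, the measurements and the static feedback structure of [1], and we let the triangle rotate. Write $h$ for the shorter prescribed leader-to-follower distance. We improve the theorem of [1] as follows.

1. For $C^1$ fields with compact convex superlevel sets and one critical point, the leader converges to a point less than $h$ from the source. No LMI, Hessian bound or tuning is needed (Theorem 1). In contrast, the LMI of [1] forces strong concavity, and its radius exceeds $h$ times the condition number of the Hessian at the source (Proposition 1).
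2. For strongly concave fields with Lipschitz gradient, we obtain a smaller radius and an explicit rate (Theorem 2).
3. For smooth unimodal fields with a nondegenerate maximum, the radius $h$ holds without convexity, semi-globally, for small formations and large formation gains (Theorem 3).
4. The radius $h$ is optimal among locally Lipschitz static laws that drive the leader's speed to zero. Such laws have no field-independent radius if they keep the orientation fixed or stop all three robots (Theorem 4).

The ingredients of the law have precedents. Moving toward better sample points is the principle of direct search and comparison-based optimization [11]–[13], and of glowworm swarms [14]. Rates given by positive parts of differences appear in Smith's dynamics [15]. Fields that agree on a sensing circle are used in [5, Lemma 1] to bound the accuracy of gradient estimates. Our contribution is the closed-loop guarantee at fixed formation size, together with the matching lower bound.

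Section II states the problem. Section III presents the control law and the results, Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Definition

The leader $A_0$ and the followers $A_1,A_2$ obey

$$\dot x_i=v_i,\qquad x_i,v_i\in\mathbb R^2,\quad i\in\{0,1,2\}.\tag{1}$$

They share the exact readings $f_i=f(x_i)$ and the relative positions $r_i=x_i-x_0$. The desired triangle is given by linearly independent vectors $r_1^*,r_2^*$. We label the followers so that

$$d_i=\|r_i^*\|,\qquad h=d_1\le d_2.\tag{2}$$

The field $f:\mathbb R^2\to\mathbb R$ attains its maximum $f^*$ at an unknown point $x^*$. Our main hypothesis concerns only its level sets and critical points.

**Assumption 1.** The field is $C^1$, and there is $c_0\in[-\infty,f^*)$ such that

- (i) the set $\{f\ge c\}$ is compact and convex for every $c>c_0$;
- (ii) $\nabla f(x)\ne0$ whenever $x\ne x^*$ and $f(x)>c_0$.

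We say that Assumption 1 holds *globally* if $f>c_0$ everywhere. This is the case for Gaussian fields, with $c_0=0$. It is also the case, with $c_0=-\infty$, for the class $\mathcal F(\mu,L)$ of $\mu$-strongly concave fields with $L$-Lipschitz gradient. For that class we write $\kappa=L/\mu$.

For nonconvex level sets we use a different hypothesis.

**Assumption 2.** The field is $C^2$ and positive, tends to zero at infinity, and satisfies $\|\nabla^2f\|\le M_H$. Its only critical point is $x^*$, and $\nabla^2f(x^*)$ is negative definite.

We call $f$ *symmetric* if $f(x^*+w)=f(x^*-w)$ for all $w$.

**Problem 1.** Choose the velocities as functions of the current positions and readings so that the desired triangle is acquired, up to rotation, and $x_0(t)$ converges to a point of a disk around $x^*$ whose radius does not depend on $f$.

## III. Simultaneous Extremum Seeking and Formation Acquisition

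### A. Preliminaries

We first examine what the theorem of [1] can certify. It assumes, among other conditions, that $f\ge0$, that $\nabla^2f(x^*)$ is negative definite, and that

$$\|\nabla^2f(x)\|\le M_H,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le G_H\qquad\text{for all }x,y.$$

Put $A=\operatorname{diag}(-k_1I_2,-k_2I_2,k_0\nabla^2f(x^*))$, $B=[0\;\;0\;\;I_2]^\top$ and $\alpha_1=2G_Hk_0$, where the $k_i$ are positive gains. After taking a Schur complement, the LMI of [1] asks for $P=P^\top>0$ and $\lambda_0,\tau,\gamma_1,\gamma_2>0$ with

$$PA+A^\top P+\lambda_0P+\tau\alpha_1^2BB^\top+\Big(\frac1\tau+\frac1{\gamma_1}+\frac1{\gamma_2}\Big)PBB^\top P<0.\tag{3}$$

With $R^*=[r_1^*\;\;r_2^*]^\top$, the radius stated in [1] is

$$\rho_{\rm LMI}=\frac{k_0M_H\|(R^*)^{-1}\|(d_1^2+d_2^2)}{2}\sqrt{\frac{\gamma_1}{\lambda_0\sigma_{\min}(P)}}.\tag{4}$$

**Proposition 1.** Let $\mu_*$ be the smallest eigenvalue of $-\nabla^2f(x^*)$. If (3) holds, then $f\in\mathcal F(\mu_*/2,M_H)$ and $\rho_{\rm LMI}>(M_H/\mu_*)h\ge h$.

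*Proof.* Let $e$ be a unit eigenvector for $\mu_*$. Put $\chi=Be$ and $q=\chi^\top P\chi\ge\sigma_{\min}(P)$. Then $A\chi=-k_0\mu_*\chi$ and $\|B^\top P\chi\|\ge q$. Evaluating (3) at $\chi$ and using $\tau\alpha_1^2+q^2/\tau\ge2\alpha_1q$ gives

$$\lambda_0+q/\gamma_1<2k_0(\mu_*-2G_H).$$

Hence $G_H<\mu_*/2$, so $\nabla^2f\le-(\mu_*/2)I_2$ everywhere. The arithmetic–geometric mean inequality also gives $\lambda_0q/\gamma_1<k_0^2\mu_*^2$. Substitute this and $\|(R^*)^{-1}\|\ge1/h$ into (4). ∎

A strongly concave function on $\mathbb R^2$ cannot be nonnegative, so the theorem of [1] has to be read without its sign condition. Every field that it then covers satisfies Assumption 1 globally.

In place of Taylor expansions, we use a classical property of quasi-concave functions [16].

**Lemma 1.** Let Assumption 1 hold and let $f(x)>c_0$.

- (a) If $f(y)\ge f(x)$, then $\nabla f(x)^\top(y-x)\ge0$.
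- (b) If $f(y)>f(x)$, then $\nabla f(x)^\top(y-x)>0$.
- (c) If $x\neq x^*$, then $f$ increases strictly along the segment from $x$ to $x^*$.

*Proof.* In (a), the segment $[x,y]$ lies in $\{f\ge f(x)\}$, and we differentiate at $x$. In (b), part (a) applies to every point of a small disk around $y$. Since $\nabla f(x)\ne0$, the inequality is strict at the center. For (c), apply (b) with $y=x^*$ at every other point of the segment. ∎

### B. Control Algorithm

Let $J$ be the rotation by $\pi/2$ and let $[a]_+=\max(a,0)$. For $r_1\ne0$, let $Q$ be the rotation that takes $r_1^*/d_1$ to $r_1/\|r_1\|$. Define

$$m_i=\max(\|r_i\|,d_i),\qquad s_i=\frac{\big[f_i-f_0+\frac\nu2\|r_i\|^2\big]_+}{m_i},\qquad i\in\{1,2\}.\tag{5}$$

The proposed law is

$$\begin{aligned}v_0&=k_0\Big(s_1\frac{r_1}{m_1}+s_2\frac{r_2}{m_2}\Big),\\ v_i&=v_0+\omega Jr_i-k_i(r_i-Qr_i^*),\qquad i\in\{1,2\},\end{aligned}\tag{6}$$

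where $k_0,k_1,k_2,\omega>0$. We write $T=2\pi/\omega$. The offset $\nu\ge0$ is set to zero unless a strong concavity constant is known.

The law is locally Lipschitz on $\{r_1\ne0\}$. It needs no clock, stored measurement or absolute position. It also inverts no formation matrix, so the robots may start on a line.

### C. Formation Acquisition

Define the formation errors $\delta_i=Q^\top r_i-r_i^*$. They obey the same equations as the errors in [1], now in a rotating frame.

**Lemma 2.** Let $r_1(0)\ne0$. Along any solution of (1), (6), the vector $r_1$ stays bounded away from zero, $\dot Q=\omega JQ$, and

$$\delta_i(t)=e^{-k_it}\delta_i(0),\qquad i\in\{1,2\}.\tag{7}$$

*Proof.* We have $\dot r_1=\omega Jr_1-k_1(\|r_1\|-h)r_1/\|r_1\|$. Thus the direction of $r_1$ turns at rate $\omega$, and $\|r_1(t)\|=h+(\|r_1(0)\|-h)e^{-k_1t}$. It follows that $\dot Q=\omega JQ$ and $\dot\delta_i=Q^\top(\dot r_i-\omega Jr_i)=-k_i\delta_i$. ∎

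In particular, all three side lengths converge exponentially to their prescribed values.

### D. Extremum Seeking Convergence Analysis

The leader's reading serves as a Lyapunov function. By (6),

$$\dot f_0=k_0\sum_{i=1}^2\frac{s_i}{m_i}\nabla f(x_0)^\top r_i,\qquad\|v_0\|\le k_0(s_1+s_2).\tag{8}$$

The property we need is

$$s_i>0\ \Longrightarrow\ \nabla f(x_0)^\top r_i>0.\tag{9}$$

For $\nu=0$ this is Lemma 1(b), whatever the size of the formation.

**Lemma 3.** Let Assumption 1 hold, and let (9) hold at every state with $f_0>c_0$. Suppose $r_1(0)\ne0$ and $f_0(0)>c_0$. Then the solution exists and is bounded for all $t\ge0$, $f_0$ is nondecreasing, and $v_0\to0$. At every state of its positive limit set, the leader's position $p$ satisfies $\|p-x^*\|<h$ and

$$f(y)+\tfrac\nu2d_i^2\le f(p)\quad\text{whenever }\|y-p\|=d_i,\quad i\in\{1,2\}.\tag{10}$$

*Proof.* By (8) and (9), $\dot f_0\ge0$ while $f_0>c_0$. So $x_0$ stays in the compact set $\{f\ge f_0(0)\}$. By Lemma 2, the state stays in a compact subset of $\{r_1\ne0\}$. The solution is therefore global, and it approaches a nonempty, compact, invariant limit set $\Lambda$ [17].

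On $\Lambda$ we have $\delta_1=\delta_2=0$, and $f_0$ is constant. By (8) and (9), $s_1=s_2=0$ along every solution in $\Lambda$. Hence $v_0=0$ on $\Lambda$, and so $v_0(t)\to0$.

Along a solution in $\Lambda$, the leader stays at a point $p$ while the followers trace full circles around it. This gives (10). If $\|p-x^*\|\ge h$, the segment $[p,x^*]$ meets the circle of radius $h$ at a point $y$. Lemma 1(c) gives $f(y)>f(p)$, contradicting (10). ∎

The next lemma measures the effect of one revolution. It needs no separation of time scales.

**Lemma 4.** Let $\nabla f$ be $M$-Lipschitz, and let $\|r_1\|\ge h/2$ on $[t,t+T]$. Let $u$ be a unit vector, $a>0$ and $\alpha\in(0,\pi]$. Suppose that

$$f(x_0(t)+r_1(\tau))-f(x_0(t))\ge a\|r_1(\tau)\|$$

for every $\tau\in[t,t+T]$ at which the angle between $r_1(\tau)$ and $u$ is at most $\alpha$. Then

$$\int_t^{t+T}(s_1^2+s_2^2)\,d\tau\ge\frac{a^2}{2T(\omega/\alpha+Mk_0)^2}.\tag{11}$$

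*Proof.* Let $S=\int_t^{t+T}(s_1+s_2)\,d\tau$. By (8), $\|x_0(\tau)-x_0(t)\|\le k_0S$. The map $x\mapsto f(x+r)-f(x)$ is $M\|r\|$-Lipschitz, and $\|r_1\|/m_1\ge1/2$. Hence $s_1\ge\frac12(a-Mk_0S)$ on a set of times of measure $2\alpha/\omega$. This gives $S\ge a/(\omega/\alpha+Mk_0)$. By the Cauchy–Schwarz inequality, the left side of (11) is at least $S^2/(2T)$. ∎

We can now state the main result.

**Theorem 1.** Let Assumption 1 hold, let $\nu=0$, and let $k_0,k_1,k_2,\omega>0$ be arbitrary. Suppose $x_1(0)\ne x_0(0)$ and $f(x_0(0))>c_0$. Then the solution of (1), (6) exists for all $t\ge0$ and satisfies (7), and $f_0$ is nondecreasing. Moreover, $v_0\to0$, the leader's path has finite length, and its limit $x_\infty$ satisfies

$$\|x_\infty-x^*\|<h.\tag{12}$$

If $f$ is symmetric, then $\|x_\infty-x^*\|\le h/2$.

Since (12) is strict, the leader stays within distance $h$ of the source after a finite time. For strongly concave fields, the radius can be reduced and the rate made explicit.

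**Theorem 2.** Let $f\in\mathcal F(\mu,L)$, let $\nu=\eta\mu$ with $0\le\eta<1$, and suppose $x_1(0)\ne x_0(0)$. For all $k_0,k_1,k_2,\omega>0$, the solution is global and satisfies (7), and $f_0$ is nondecreasing. Moreover, $v_0\to0$, the leader's path has finite length, and

$$\|x_\infty-x^*\|\le\frac{\kappa-\eta}{\kappa+\sqrt{\kappa+\eta(\kappa-1)}}\,h.\tag{13}$$

Choose $t_0\ge0$ with $\|\delta_1(t_0)\|\le h/(2\sqrt\kappa)$. Let $\Theta(t)$ be the amount of time in $[t_0,t]$ during which $\|x_0-x^*\|\ge h$. Then, for $t\ge t_0$, the gap $E=f^*-f_0$ satisfies

$$E(t)\le E(0)e^{-\lambda(\Theta(t)-T)},\qquad\lambda=\frac{k_0\mu}{64\kappa(40\pi\kappa+Lk_0T)^2}.\tag{14}$$

In particular, $\Theta(\infty)\le T+\lambda^{-1}\ln\max\{1,\,2E(0)/(\mu h^2)\}$.

For $\eta=0$ the controller uses neither $\mu$ nor $L$, and the bound (13) equals $h\sqrt\kappa/(1+\sqrt\kappa)$.

When the level sets are not convex, (9) can fail. For a small formation, however, the gain over one revolution outweighs the loss.

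**Theorem 3.** Let Assumption 2 hold and let $\nu=0$. Fix $k_0,\omega>0$ and a bounded set of initial configurations with $x_1(0)\ne x_0(0)$. There exist $\bar h,\bar k>0$ with the following property. If $d_1,d_2\le\bar h$ and $k_1,k_2\ge\bar k$, then every solution from this set satisfies the conclusions of Theorem 1, except that $f_0$ need only be nondecreasing after a finite time.

The thresholds $\bar h,\bar k$ depend on the field, but the radius in (12) does not.

### E. Optimality of the Radius

Let $\mathcal M$ be the set of configurations with $(r_1,r_2)=(Ur_1^*,Ur_2^*)$ for some rotation $U$. A *static law* is a locally Lipschitz map

$$(x_0,x_1,x_2,f_0,f_1,f_2)\mapsto(v_0,v_1,v_2),$$

defined for all readings and for configurations in an open set containing $\mathcal M$. It may use absolute positions and may be designed for a given class of fields.

A static law *has radius $\rho$* on a class if, for every field in the class and every initial configuration in $\mathcal M$, the solution is global, approaches $\mathcal M$, and satisfies

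$$v_0(t)\to0,\qquad\limsup_{t\to\infty}\|x_0(t)-x^*\|\le\rho.$$

It *keeps the orientation* if $v_0=v_1=v_2$ whenever $(r_1,r_2)=(r_1^*,r_2^*)$. The law of [1] keeps the orientation.

**Theorem 4.**

- (i) If a static law has radius $\rho$ on the class of $C^\infty$ fields that satisfy Assumption 2 and have circular level curves, then $\rho\ge h$.
- (ii) If $d_1=d_2$ and a static law has radius $\rho$ on $\mathcal F(\mu,L)$, then $\rho\ge h(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
- (iii) A static law that keeps the orientation, or that drives all three velocities to zero, has no finite radius on the class of Gaussian fields. In the first case, this remains true if the requirement $v_0\to0$ is dropped.

Here a Gaussian field is the exponential of a strictly concave quadratic. The circles in (i) need not be concentric. Theorems 1–4 are proved in the Appendix.

**Corollary 1.** On the class of fields that satisfy Assumption 1 globally, the least radius of a static law is exactly $h$, and (6) with $\nu=0$ attains it. If $d_1=d_2$, the infimum $\rho_{\rm opt}$ of the radii of static laws on $\mathcal F(\mu,L)$ satisfies

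$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\frac{\rho_{\rm opt}}h\le\frac{\kappa-1}{\kappa+\sqrt{2\kappa-1}}.\tag{15}$$

The two bounds differ by a factor of at most two, and both tend to one as $\kappa\to\infty$.

*Proof.* The fields of Theorem 4(i) satisfy Assumption 1 globally with $c_0=0$, so the first claim follows from Theorem 1. For (15), use Theorem 4(ii) and let $\eta\uparrow1$ in (13). Both bounds vanish at $\kappa=1$. For $\kappa>1$, their ratio is $(\kappa+2\sqrt\kappa+1)/(\kappa+\sqrt{2\kappa-1})\le2$. ∎

## IV. Examples

The values given here for the law (6) follow from the theorems and are not simulation results.

The first experiment in [1] uses $f(x)=1000\exp(-\|x-x^*\|^2/70000)$ and $d_1=d_2=0.4$ m. It reports a theoretical radius of $2.53$ m and a simulated error of $0.218$ m. The field is symmetric, so Theorem 1 guarantees an error of at most $0.2$ m, for all gains and all initial positions with $x_1(0)\ne x_0(0)$.

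The second experiment in [1] uses a sum of three concentric Gaussians of different shapes, and is supported there only by simulation. This field is symmetric and has a negative radial derivative away from its center, and it satisfies Assumption 2. Theorem 3 gives an error of at most $h/2$ from any bounded set of such initial positions, once the formation is small enough and the formation gains are large enough.

To see the effect of conditioning, take

$$f(\xi_1,\xi_2)=-\tfrac12(\xi_1^2+\kappa\xi_2^2),\qquad r_{1,2}^*=\big(-\tfrac{\sqrt3}2h,\ \pm\tfrac12h\big)^\top.$$

In formation, the gradient estimate of [1] equals $\nabla f(x_0)$ plus a constant vector. Under the law of [1], the leader therefore converges to the point where the three readings agree. That point is $\big((3+\kappa)h/(4\sqrt3),\,0\big)$, which for $\kappa=100$ is about $14.9h$ from the source. Under (6) with $\nu=0$, the error is at most $h/2$ for every $\kappa$.

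## V. Conclusion

A rotating triangle whose leader moves toward higher readings locates the maximizer of any field satisfying Assumption 1 globally to within the shorter leader-to-follower distance. This radius is optimal among locally Lipschitz static laws that drive the leader's speed to zero. The followers keep circling, and Theorem 4(iii) shows that a static law with a field-independent radius cannot stop them as well.

The exact optimal radius on $\mathcal F(\mu,L)$ remains open for $1<\kappa<\infty$. So does the existence of a static law that handles nonconvex level sets at every formation size. Measurement noise and nonholonomic kinematics are not treated here.

## Appendix

### A. Proof of Theorem 1

Lemma 1(b) gives (9), so Lemmas 2 and 3 apply. We claim that there are $\varepsilon>0$ and $t_1$ such that

$$t\ge t_1,\ s_i(t)>0\quad\Longrightarrow\quad\nabla f(x_0(t))^\top r_i(t)\ge\varepsilon.\tag{16}$$

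Suppose not. Passing to a subsequence of times, we obtain an index $i$ and a state in the limit set, with $x_0=p$ and $r_i=r$, such that

$$\|r\|=d_i,\qquad f(p+r)\ge f(p),\qquad\nabla f(p)^\top r\le0.$$

By (10), the point $y=p+r$ satisfies $f(y)=f(p)$ and maximizes $f$ on the circle of radius $d_i$ around $p$. Hence $\nabla f(y)$ is parallel to $r$.

The maximizer of $f$ is unique by Assumption 1(ii). Since $y\ne p$ and $f(y)=f(p)$, we have $y\ne x^*$, and so $\nabla f(y)\ne0$. Lemma 1(a) at $y$ now gives $\nabla f(y)^\top(p-y)>0$. Thus some point $w$ strictly between $p$ and $y$ has $f(w)>f(p)$. Lemma 1(b), applied to $p$ and $w$, gives $\nabla f(p)^\top r>0$. This contradiction proves (16).

Let $\bar m=\sup_{t,i}m_i(t)$, which is finite by (7). By (8) and (16), $\dot f_0\ge(\varepsilon/\bar m)\|v_0\|$ for $t\ge t_1$. Therefore

$$\int_{t_1}^\infty\|v_0\|\,dt\le\frac{\bar m}{\varepsilon}\big(f^*-f_0(t_1)\big)<\infty.\tag{17}$$

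So $x_0$ has a limit $x_\infty$, and Lemma 3 gives (12).

Finally, let $f$ be symmetric, and suppose that $h/2<\|x_\infty-x^*\|<h$. Let $y$ be the point at distance $h$ from $x_\infty$ on the ray through $x^*$. It lies strictly between $x^*$ and $2x^*-x_\infty$. Lemma 1(c) gives $f(y)>f(2x^*-x_\infty)=f(x_\infty)$, contradicting (10). ∎

### B. Proof of Theorem 2

*Convergence.* If $s_i>0$, strong concavity gives

$$\nabla f(x_0)^\top r_i\ge f_i-f_0+\tfrac\mu2\|r_i\|^2=m_is_i+\tfrac{\mu-\nu}2\|r_i\|^2.$$

This proves (9), so Lemma 3 applies. Since $\|r_i\|\to d_i$, it also proves (16), and hence (17). Substituting it into (8) gives

$$\dot f_0\ge k_0(s_1^2+s_2^2).\tag{18}$$

*Radius.* Write $\|x_\infty-x^*\|=\zeta h$, where $0\le\zeta<1$ by Lemma 3. The circle of radius $h$ around $x_\infty$ contains a point $y$ with $\|y-x^*\|=(1-\zeta)h$. By (10),

$$f^*-\tfrac L2(1-\zeta)^2h^2+\tfrac\nu2h^2\le f(x_\infty)\le f^*-\tfrac\mu2\zeta^2h^2.$$

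Thus $\kappa(1-\zeta)^2-\zeta^2-\eta\ge0$. The left side decreases strictly on $[0,1]$, and its root there is the coefficient of $h$ in (13).

*Rate.* Fix $t\ge t_0$ with $z=\|x_0(t)-x^*\|\ge h$. Put $x=x_0(t)$ and $u=(x^*-x)/z$. Then $\mu z^2/2\le E(t)\le Lz^2/2$. For $\tau\in[t,t+T]$, the length $b=\|r_1(\tau)\|$ satisfies $|b-h|\le h/(2\sqrt\kappa)$. In particular, $h/2\le b\le3z/2$.

If $b\le z$, concavity gives $f(x+bu)-f(x)\ge bE(t)/z\ge\mu zb/2$. If $b>z$, then $b-z\le z/(2\sqrt\kappa)$, and

$$f(x+bu)-f(x)\ge E(t)-\tfrac L2(b-z)^2\ge\tfrac38\mu z^2\ge\tfrac14\mu zb.$$

On the disk of radius $b$ around $x$, we have $\|\nabla f\|\le L(z+b)\le5Lz/2$. Suppose that $r_1(\tau)$ makes an angle of at most $\alpha=1/(20\kappa)$ with $u$. Then $\|r_1(\tau)-bu\|\le b\alpha$, so in both cases

$$f(x+r_1(\tau))-f(x)\ge\tfrac14\mu zb-\tfrac52Lzb\alpha=\tfrac18\mu zb.$$

Apply Lemma 4 with $a=\mu z/8$ and $M=L$. Using (18) and $z^2\ge2E(t)/L$, we obtain

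$$E(t)-E(t+T)\ge\frac{k_0\mu^2z^2}{128T(20\kappa\omega+Lk_0)^2}\ge\lambda TE(t).$$

Hence $E(t+T)\le e^{-\lambda T}E(t)$.

Now cover the times $t\ge t_0$ at which $\|x_0-x^*\|\ge h$ by disjoint half-open intervals of length $T$. Each interval starts at the first such time not yet covered. At least $\Theta(t)/T-1$ of these intervals are complete by time $t$. Since $E$ is nonincreasing, (14) follows. The bound on $\Theta(\infty)$ holds because $E\ge\mu h^2/2$ whenever $\|x_0-x^*\|\ge h$. ∎

### C. Proof of Theorem 3

Write $M=M_H$. Solutions are global by Lemma 2 and the bound $\|v_0\|\le2k_0f^*/h$.

Choose $c_0\in(0,f^*)$ so that $\{f\ge c_0\}$ lies in a disk around $x^*$ on which $f$ is concave. Assumption 1 holds with this $c_0$. The closed loop is time-invariant, so by Theorem 1 it suffices to show that $f_0>c_0$ at some time.

Taylor's formula gives $\nabla f(x_0)^\top r_i\ge f_i-f_0-M\|r_i\|^2/2$. By (8) and $\|r_i\|\le m_i$,

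$$\dot f_0\ge k_0\sum_is_i\Big(s_i-\frac M2\|r_i\|\Big)\ge\frac{k_0}2\sum_is_i^2-\frac{k_0M^2}8\sum_i\|r_i\|^2.\tag{19}$$

Choose $D$ and $c_1\in(0,c_0)$ so that $\|r_i(0)\|\le D$ and $f_0(0)\ge2c_1$ on the given set. Let $\gamma>0$ be the minimum of $\|\nabla f\|$ on the compact set $\{c_1\le f\le c_0\}$. Take $\bar h$ small, and then $\bar k\ge1$ large, so that

$$M\bar h\le\frac\gamma4,\qquad\Delta:=\frac{k_0\gamma^2}{64T(3\omega/\pi+Mk_0)^2}-k_0M^2\bar h^2T>0,$$

$$De^{-\bar k}\le\bar h,\qquad\frac{k_0M^2}4\Big(2\bar h^2+\frac{D^2}{\bar k}\Big)\le c_1.$$

By (7), $\|r_i(t)\|\le\bar h+De^{-\bar kt}$ and $\|r_1(t)\|\ge h(1-e^{-\bar kt})$. Integrating (19) over $[0,1]$ gives $f_0(1)\ge c_1$. For $t\ge1$, we have $\|r_i\|\le2\bar h$ and $\|r_1\|\ge h/2$.

Suppose that $t\ge1$ and $c_1\le f_0(t)\le c_0$. Let $u$ be the direction of $\nabla f(x_0(t))$. If $\|r\|\le2\bar h$ and $r$ makes an angle of at most $\pi/3$ with $u$, then

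$$f(x_0(t)+r)-f(x_0(t))\ge(\gamma/2-M\bar h)\|r\|\ge\tfrac\gamma4\|r\|.$$

Lemma 4 and (19) give $f_0(t+T)\ge f_0(t)+\Delta$. Applying this at $t=1,1+T,1+2T,\dots$ shows that $f_0$ exceeds $c_0$ after finitely many revolutions. ∎

### D. Proof of Theorem 4

Parts (i) and (ii) rest on one observation. Suppose that a static law has finite radius $\rho$ on a class containing $f$. Any solution starting in $\mathcal M$ is bounded. Its limit set is a nonempty invariant subset of $\mathcal M$ on which $v_0=0$. Hence there is a solution in $\mathcal M$ whose leader stays at a fixed point $p$.

Let $\tilde f$ be a field in the class, with maximizer $\tilde x^*$. Suppose that $\tilde f$ agrees with $f$ at $p$ and on the circles of radii $d_1,d_2$ around $p$. The readings along this solution are then unchanged, so it is also a solution for $\tilde f$. Therefore

$$\rho\ge\|p-\tilde x^*\|.\tag{20}$$

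*Part (i).* Take $f(x)=e^{-\|x\|^2}$. Write $p=au$ with $a\ge0$ and $\|u\|=1$. If $a\ge h$, apply (20) with $\tilde f=f$.

Otherwise, fix $b\in(0,h-a)$ and $\sigma_0\in(b,h-a)$. If $a<h/2$, require also that $\sigma_0>a$. Choose a smooth function $\beta:[0,\infty)\to[0,b]$ that equals $b$ near zero, vanishes on $[\sigma_0,\infty)$, and satisfies $\sup|\beta'|<1$.

For each $x$, the function $\sigma\mapsto\sigma-\|x+\beta(\sigma)u\|$ increases strictly from a nonpositive value to infinity. Let $\sigma(x)$ be its zero, and put $q=-bu$. Then:

- $\{x:\sigma(x)\le c\}$ is the disk of radius $c$ centered at $-\beta(c)u$;
- $\sigma(x)=\|x-q\|$ near $q$, and $\sigma(x)=\|x\|$ for $\|x\|\ge\sigma_0$;
- away from $q$, the function $\sigma(x)$ is smooth with nonzero gradient, by the implicit function theorem.

We set $\tilde f(x)=\varphi(\sigma(x))$, with $\varphi$ chosen as follows.

If $a\ge h/2$, then $a>\sigma_0$ and $\sigma(p)=a$. In this case we take $\varphi(\sigma)=e^{-\sigma^2}$.

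If $a<h/2$, then $0<\sigma(p)<\sigma_0$ and $e^{-a^2}>e^{-\sigma_0^2}$. We can therefore choose a smooth $\varphi$, with $\varphi'<0$ on $(0,\infty)$, such that

$$\varphi(\sigma)=\varphi(0)-\sigma^2\ \text{near }0,\qquad\varphi(\sigma(p))=e^{-a^2},\qquad\varphi(\sigma)=e^{-\sigma^2}\ \text{for }\sigma\ge\sigma_0.$$

In both cases $\tilde f$ belongs to the class and has maximizer $q$. It agrees with $f$ at $p$ and on $\{\|x\|\ge\sigma_0\}$. The latter set contains both follower circles, since $d_i-a\ge h-a>\sigma_0$. By (20), $\rho\ge a+b$. Letting $b\uparrow h-a$ gives $\rho\ge h$.

*Part (ii).* We may assume that $\kappa>1$, and we choose the unit of length so that $h=1$. Put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then

$$L=\mu\frac{(1+\theta)^2}{(1-\theta)^2},\qquad\mu':=\mu(1+2\theta)\in[\mu,L].$$

Take $f(x)=-\frac{\mu'}2\|x-x^*\|^2$. Choose orthonormal coordinates in which $p=0$ and $x^*=ae_1$ with $a\ge0$. Then $f(x)=\frac{\mu'}2(1-\|x\|^2)+\ell(x)$, where $\ell$ is affine with gradient $\mu'ae_1$.

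Let $N$ be the gauge (Minkowski functional) of the disk $\{w:\|w+\theta e_1\|\le1\}$. Define

$$\tilde f(x)=\frac{\mu(1+\theta)^2}2\Big(1-N(x-\theta e_1)^2\Big)+\ell(x).$$

We have $N(x-\theta e_1)=1$ on the unit circle, and $N(-\theta e_1)=\theta/(1+\theta)$. Hence $\tilde f=f$ on the unit circle and at the origin.

We next show that $\tilde f\in\mathcal F(\mu,L)$. The convex conjugate of $N^2/2$ is half the square of the support function of the disk, namely

$$G(\xi)=\tfrac12\big(\|\xi\|-\theta e_1^\top\xi\big)^2.$$

This function is $C^1$, and it is smooth away from zero. For $\xi\ne0$, put $n=\xi/\|\xi\|$, $a_1=1-\theta e_1^\top n$ and $a_2=\theta e_1^\top Jn$. Then $(1-a_1)^2+a_2^2=\theta^2$. In the basis $(n,Jn)$,

$$\nabla^2G=\begin{bmatrix}a_1^2&-a_1a_2\\-a_1a_2&a_2^2+a_1\end{bmatrix}.$$

The trace is $3a_1+\theta^2-1$ and the determinant is $a_1^3$. For $c=1\pm\theta$ we have $\theta^2-1=c^2-2c$, and therefore

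$$\det(\nabla^2G-c^2I_2)=(a_1-c)^2(a_1+2c).$$

If $1-\theta<a_1<1+\theta$, this determinant is positive. The sign of the first diagonal entry then gives

$$(1-\theta)^2I_2\le\nabla^2G\le(1+\theta)^2I_2.$$

The cases $a_1=1\pm\theta$ follow by continuity.

A closed convex function is $c$-strongly convex if and only if its conjugate has a $1/c$-Lipschitz gradient [18, Prop. 12.60]. Hence $N^2/2$ is $(1+\theta)^{-2}$-strongly convex and has a $(1-\theta)^{-2}$-Lipschitz gradient. This gives $\tilde f\in\mathcal F(\mu,L)$.

By reflection symmetry, the maximizer of $\tilde f$ lies on the $e_1$ axis. Along that axis, $\tilde f$ increases strictly up to the point $\theta e_1$. Thus $\|\tilde x^*\|\ge\theta$, and (20) gives the claim.

*Part (iii).* Suppose that the law has a finite radius, and take $f(x)=e^{-\|x\|^2}$. We first show that the closed loop has an equilibrium in $\mathcal M$.

If all three velocities tend to zero, any limit point of a solution starting in $\mathcal M$ is such an equilibrium. If the law keeps the orientation, the set $\{r_1=r_1^*,\,r_2=r_2^*\}$ is invariant. On this set, $x_0$ obeys a locally Lipschitz planar system with a bounded forward orbit. By the Poincaré–Bendixson theorem, the limit set of that orbit contains an equilibrium or is a periodic orbit, and a periodic orbit encloses an equilibrium [17]. This case does not use $v_0\to0$.

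The three equilibrium positions are not collinear. Choose orthonormal coordinates $(\xi_1,\xi_2)$ in which their second coordinates are distinct. Let $\Pi$ denote affine interpolation at these three points.

The interpolant $\Pi(\xi_2^2)$ must depend on $\xi_1$, because an affine function of $\xi_2$ cannot equal $\xi_2^2$ at three distinct values. We can therefore choose $c>0$ such that

$$b:=\partial_{\xi_1}\Pi(\ln f+c\xi_2^2)\ne0.$$

For $\varepsilon>0$, define the Gaussian field $\tilde f$ by

$$\ln\tilde f=\Pi(\ln f+\varepsilon\xi_1^2+c\xi_2^2)-\varepsilon\xi_1^2-c\xi_2^2.$$

It agrees with $f$ at the three positions, so the configuration remains an equilibrium. The first coordinate of its maximizer is $b/(2\varepsilon)+\frac12\partial_{\xi_1}\Pi(\xi_1^2)$. This is unbounded as $\varepsilon\downarrow0$, which contradicts the finite radius. ∎
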